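# The Degrees of Freedom of a Disease Progression Score: Sharp Worst-Case Bounds for Sigmoid Biomarkers with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The disease progression score (DPS) places a subject on a common time-line by fitting two parameters, an onset and a rate, to a panel of sigmoid biomarkers. Any such fit absorbs part of the noise. We ask how much, that is, how many residual degrees of freedom a subject can use. We assume independent Gaussian noise with known variances and, at first, known sigmoids. For a subject with $J$ visits, the worst case over all panels is $2\log J+2\log\log J+O(1)$, whatever the ages at the visits. We also determine the worst-case tail of the likelihood ratio up to a constant factor. The logarithm is due to the rate: if only the onset is fitted, the worst case lies between $\pi^2/3$ and $2+2\log 2$. With $K$ biomarkers, onset and rate cost $2\log\min(J,K)+O(\log\log J)$ at worst. Polynomial time-lines with a fixed number $p\ge2$ of coefficients cost $2\lfloor p/2\rfloor\log J$ at worst, to first order. In large cohorts, the first-order cost of onset and rate is unchanged when the sigmoids are estimated over a compact set.

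**Keywords:** disease progression score; biomarkers; degrees of freedom; likelihood ratio; hyperplane arrangements

## 1. Introduction

No single biomarker follows a neurodegenerative disease over its whole course. Jedynak et al. (2012) therefore combined several biomarkers into one score. In their model, the score of a subject is an affine function of age, and each biomarker is a sigmoid function of the score. The parameters are fitted by least squares, and the score is evaluated by the share of the variance that it explains.

Some of the explained variance is noise, since each score is fitted to the subject's own measurements. Their paper suggests two values for this amount. The parameter count gives 2 degrees of freedom per subject. The variance update in their Algorithm 1 deducts 2 per subject from each of the $K$ biomarkers, hence $2K$ in all. The model is far from linear, so neither value is guaranteed. When biomarkers become abnormal one after another, each step along the time-line exposes the fit to fresh noise.

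How many degrees of freedom can a DPS use? We show that the answer is bounded in the number of biomarkers but not in the number of visits, and we determine it up to an additive constant. Section 2 recalls the notion of degrees of freedom. Section 3 gives the model and its geometric form. The results appear in section 4 and are compared with earlier work in section 5. Proofs are in the appendices.

## 2. Degrees of freedom

Suppose that $n$ observations with standard Gaussian errors $\varepsilon$ are fitted by least squares, and let
$$\Lambda=|\varepsilon|^2-\text{(residual sum of squares)}.$$
The residual sum of squares has mean $n-E\Lambda$. We call $E\Lambda$ the *degrees of freedom* used by the fit. This is the residual version of the notion, see Buja et al. (1989).

The variable $\Lambda$ is also twice the log-likelihood ratio at the true parameter. Its quantiles are thus the thresholds needed for likelihood confidence regions. In a linear model with $p$ parameters, $\Lambda$ is $\chi^2_p$. In a fixed regular model, the same holds as the noise vanishes. We are interested in what holds for all panels of biomarkers at once.

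## 3. Method

### 3.1. Assumptions

1. The errors are independent and Gaussian, with known variances.
2. The sigmoids are known, except in section 4.5.
3. The fit is the global infimum of the least squares criterion, with no constraint on the subject's parameters.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on the number $p$ of subject parameters. In particular, they do not depend on the ages or on the biomarkers.

### 3.2. Statistical model

A *panel* consists of $K$ noise levels $\sigma_k>0$ and $K$ sigmoids
$$f(s;\theta_k)=a_k\big(1+e^{-b_k(s-c_k)}\big)^{-1}+d_k,\qquad a_k\ne0,\ b_k>0.$$
A subject with true score $s^*(t)$ is seen at ages $t_1<\dots<t_J$, where $J\ge p$, and
$$y_{jk}=f(s^*(t_j);\theta_k)+\sigma_k\varepsilon_{jk},\qquad \varepsilon_{jk}\sim N(0,1).$$
Define
$$Q(s,\theta)=\sum_{j,k}\sigma_k^{-2}\big(y_{jk}-f(s(t_j);\theta_k)\big)^2,\qquad \Lambda=|\varepsilon|^2-\inf_s Q(s,\theta).\tag{1}$$
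The infimum is over all $s$ such that $s-s^*$ is a polynomial of degree less than $p$. The true score is a polynomial of degree less than $\max(p,2)$.

The case $p=2$ is the DPS model $s(t)=\alpha t+\beta$. When $p=1$, the rate is known and only the onset is fitted. Larger $p$ gives nonlinear time-lines, an extension suggested by Jedynak et al. for longer follow-up.

Fix the ages. Let $D_p(J,K)$ be the supremum of $E\Lambda$ over true scores and panels of size $K$, and let $D_p(J)=\sup_K D_p(J,K)$. Let $T_p(x)$ be the supremum of $P(\Lambda>x)$ over true scores and panels of all sizes. We write $q=\lfloor p/2\rfloor$.

### 3.3. Geometric form

Let $u\in\mathbb R^p$ be the coefficient vector of $s-s^*$ and let $n_j=(1,t_j,\dots,t_j^{p-1})$. Any $p$ of the $n_j$ are linearly independent. The functions
$$g_{jk}(z)=\operatorname{sign}(a_k)\,\sigma_k^{-1}\big[f(s^*(t_j)+z;\theta_k)-f(s^*(t_j);\theta_k)\big]$$
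are continuous and nondecreasing, and they vanish at 0. After absorbing the signs into the noise,
$$\Lambda=2\sup_uL(u),\qquad L(u)=\varepsilon\cdot\mu(u)-\tfrac12|\mu(u)|^2,\qquad \mu(u)=\big(g_{jk}(n_j\cdot u)\big)_{j,k}.\tag{2}$$

A *constraint* is a triple $(j,\tau,r)$ with $\tau=\pm1$ and $r\in\mathbb R$. It stands for the half-space $\tau n_j\cdot u\le r$. Let $\nu$ be the measure on constraints which, for each $(j,\tau)$, is the Stieltjes measure of the continuous nondecreasing function
$$F_{j\tau}(r)=\sum_k\big(\tau g_{jk}(\tau r)\big)_+^2 .$$
Let $S_u$ be the set of constraints violated by $u$. Call $\kappa(u)=\nu(S_u)$ the *level* of $u$, and put $\rho(u,v)=\nu(S_u\triangle S_v)$. Then
$$|\mu(u)|^2=\kappa(u),\qquad |\mu(u)-\mu(v)|^2\le2\rho(u,v).\tag{3}$$
The identity holds because $F_{j\tau}(-\infty)=0$. For the inequality, apply $(a-b)^2\le2|a_+^2-b_+^2|+2|a_-^2-b_-^2|$ to each coordinate. By monotonicity, the differences belonging to one pair $(j,\tau)$ all have the same sign, so they add up to an increment of $F_{j\tau}$.

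The proofs cover $\mathbb R^p$ by small regions attached to the vertices of a random arrangement drawn from $\nu$, and then count these vertices level by level.

## 4. Results

### 4.1. Onset and rate

**Theorem 1.** *For all $J\ge2$, all ages and all $x\ge0$,*
$$c\min\{1,J(1+x)e^{-x/2}\}\le T_2(x)\le C\min\{1,J(1+x)e^{-x/2}\}.$$
*Moreover,*
$$D_2(J)=2\log J+2\log\log J+O(1).$$
*For $0<\delta\le1/2$, the least $x$ with $T_2(x)\le\delta$ is $2\log(J/\delta)+2\log\log(J/\delta)+O(1)$.*

The worst-case tail is therefore comparable to that of the largest of $J$ independent $\chi^2_4$ variables. No schedule of visits avoids this.

### 4.2. Onset alone

**Theorem 2.** *For all $J\ge1$, all ages and all $x>0$,*
$$2\sum_{n\ge1}(-1)^{n-1}e^{-n^2x/2}\le T_1(x)\le2e^{-x/2},\qquad \frac{\pi^2}{3}\le D_1(J)\le2+2\log2 .$$

A single score thus uses at most 3.39 degrees of freedom, however many biomarkers are measured. The least threshold giving 95% coverage for every panel is 7.378 to three decimals, against 3.841 for $\chi^2_1$.

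When $J=p=2$, the scores at the two visits vary freely, and $\Lambda$ is the sum of two single-visit statistics. The proof of Theorem 2 uses a constant true score, so it also gives $6.57<D_2(2)<6.78$.

### 4.3. Relation with the number of biomarkers

**Theorem 3.** *For all $J\ge3$, all $K\ge1$ and all ages,*
$$D_2(J,K)=2\log\min(J,K)+O(\log\log J).$$

This upper bound uses the logistic shape. Those of Theorems 1, 2 and 4 hold for arbitrary continuous monotone biomarker curves. They also allow missing measurements, for which one sets $g_{jk}=0$.

### 4.4. Nonlinear time-lines

**Theorem 4.** *Let $J\ge p\ge2$. For all ages and all $x\ge0$,*
$$T_p(x)\le CJ^{q}(1+x)^{p-1}e^{-x/2}.$$
*The reverse inequality holds, with $c$ in place of $C$, when $x\ge4p\log(2J)$. Moreover,*
$$2q\log\log J-C\le D_p(J)-2q\log J\le2(p-1)\log\log J+C.$$

To first order, adding a quadratic term to the DPS leaves the worst case unchanged, and adding a cubic term as well doubles it.

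### 4.5. Estimated sigmoids

Take $p=2$ and consider $I$ independent subjects with $J$ visits each. The ages and true scores may differ between subjects. Let $\Theta$ be a compact set of admissible sigmoid parameters containing the true value. With $Q_i$ the criterion (1) for subject $i$, put
$$\Lambda^{(I)}=\sum_{i\le I}|\varepsilon_i|^2-\inf_{\theta'\in\Theta}\sum_{i\le I}\inf_sQ_i(s,\theta').$$

**Theorem 5.** *For every fixed panel and every such $\Theta$,*
$$\limsup_{I\to\infty}E\Lambda^{(I)}/I\le2\log J+4\log\log J+C.$$
*For some panel and true scores, $E\Lambda^{(I)}/I\ge2\log J+2\log\log J-C$ for all $I$.*

## 5. Discussion

Departures from the parameter count are well known. Janson et al. (2015) show that covariance-based degrees of freedom can be arbitrarily large for nonconvex models. Fukumizu (2003) obtains a logarithmic lower bound for likelihood ratios in neural networks with redundant units. Tube formulas, as in Knowles and Siegmund (1989), treat a given nonlinear regression through its volume and curvature, which depend on the panel.

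For a change-point, the limiting statistic is the larger of two independent $\chi^2_2$ variables (Siegmund, 1988), and it has mean 3 (Ninomiya, 2015). Theorem 2 shows that sigmoids can exceed this value, but only slightly.

The closest work in aim is Chardon et al. (2026). For binary logistic regression with $n\ge p\ge3$, they show that the worst-case $(1-\delta)$ quantile of the likelihood ratio is $p\log(en/p)+\log(1/\delta)$, up to universal factors. Their model has one link and a concave log-likelihood, and neither result implies the other. Here the links are arbitrary in number, the criterion is nonconvex, and for $p=2$ the quantile is found up to an *additive* constant.

The geometric tools are borrowed. The level count (6) is a Poisson form of the bound of Clarkson (1993) on local minima in arrangements. Lemma 1 adapts the sign count of Seidel (1995), and it generalizes a stabbing construction of Katchalski and Meir (1988). The triangulation and Lemma 2 follow the random sampling method of Clarkson and Shor (1989) and Chazelle and Friedman (1990). The lower bound uses the cyclic polytopes of Gale (1963). The last step of Lemma 4 is the peeling argument of Varadarajan and Xiao (2012).

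Kupavskii and Zhivotovskiy (2020) connect related geometric counts with local covering numbers in learning theory. The additions made here are the representation (3), the passage from level counts to a Gaussian tail with the loss of only a constant factor, and the matching panels.

The results have limits. The extremal panels have many biomarkers with extreme slopes, and we make no claim about the value of $E\Lambda$ for the seven Alzheimer's disease biomarkers fitted by Jedynak et al. For $p\ge2$, the constants $c$ and $C$ are not evaluated. For $p\ge3$, and in Theorems 3 and 5, the coefficient of $\log\log J$ is not determined.

## 6. Conclusion

With Gaussian noise and a known panel, fitting an onset and a rate to $J$ visits uses at most $2\log J+2\log\log J+O(1)$ degrees of freedom, and some panels use that many. The parameter count 2 can therefore be too small, and the deduction $2K$ too large, by arbitrarily large factors. Monotonicity keeps the overfitting bounded as biomarkers are added.

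## Appendix A. Proof of the Tail Bound

In this appendix, the $g_{jk}$ are arbitrary continuous nondecreasing functions. We call them *centered* if they all vanish at 0. We assume that
$$F_{j\tau}(-\infty)=0\ \text{ for all } j,\tau,\qquad F_{j\tau}(+\infty)=\infty\ \text{ for } j\le p\text{ and both signs }\tau.\tag{4}$$
Then (3) holds.

Condition (4) can always be arranged. Let $\chi_R(z)=\operatorname{sign}(z)(|z|-R)_+$. In the centered case, append $\chi_R$ as an extra coordinate at the visits $j\le p$. Otherwise, add $\chi_R$ to every $g_{jk}$. This leaves $L$ unchanged on $\{\max_j|n_j\cdot u|\le R\}$. A tail bound that does not depend on $R$ therefore passes to the original problem as $R\to\infty$.

Let $\mathbf h$ range over the sets of $p$ constraints from distinct visits, with measure $d\mathbf h=\nu^{\otimes p}/p!$. The boundary hyperplanes of $\mathbf h$ meet in one point $v(\mathbf h)$. Let $V$ be the image of $d\mathbf h$ under $\mathbf h\mapsto\kappa(v(\mathbf h))$, and put
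$$N=\sup_{\lambda>0}\lambda^p\int e^{-\lambda\ell}\,V(d\ell).$$

**Proposition 1.** *Assume (4) and let $y\ge0$.*

*(a) In the centered case, $P(\sup L>y)\le CJ^q(1+y)^{p-1}e^{-y}$.*

*(b) In all cases, $P(\sup L>y)\le CN(1+y)^pe^{-y}$ and $N\le CJ^q$.*

The proof relies on Lemmas 1–3, which follow it.

**Proof of Proposition 1.** Let $\Pi_\lambda$ be a Poisson process of constraints with intensity $\lambda\nu$, independent of $\varepsilon$. Since $\nu$ has no atoms, almost surely the boundary hyperplanes are distinct and no $p+1$ of them share a point. They are locally finite, and by (4) they cut $\mathbb R^p$ into bounded cells. We use the Mecke formula (Last and Penrose, 2017): for measurable $\Phi\ge0$,
$$E\sum_{\mathbf h\subset\Pi_\lambda}\Phi(\mathbf h,\Pi_\lambda\setminus\mathbf h)=\lambda^p\int E\,\Phi(\mathbf h,\Pi_\lambda)\,d\mathbf h.\tag{5}$$

*Step 1: counting vertices.* Let $Z_\lambda$ be the intersection of the half-spaces in $\Pi_\lambda$. It is a polytope, possibly empty, and it contains a given point $v$ with probability $e^{-\lambda\kappa(v)}$.

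Take the set $W$ of Lemma 1. Say that $\mathbf h$ has *type* $w\in W$ if $w$ is a combination of the normals $\tau n_j$ of $\mathbf h$ with positive coefficients. Let $V_w$ be the part of $V$ coming from sets of type $w$. By Lemma 1, $V\le\sum_wV_w$.

By (5), $\lambda^p\int e^{-\lambda\ell}V_w(d\ell)$ is the expected number of $\mathbf h\subset\Pi_\lambda$ of type $w$ with $v(\mathbf h)\in Z_\lambda$. For such an $\mathbf h$, the point $v(\mathbf h)$ is the unique maximizer of $w\cdot u$ on $Z_\lambda$. There is thus at most one, and $N\le|W|\le CJ^q$.

In the centered case there is exactly one. Indeed $0\in Z_\lambda$, so the maximum is attained at a vertex. There $w$ is a nonnegative combination of the $p$ active normals, and no coefficient vanishes, by Lemma 1. Hence $V_w$ has Laplace transform $\lambda^{-p}$, which gives
$$V_w(d\ell)=\frac{\ell^{p-1}}{(p-1)!}\,d\ell,\qquad V(d\ell)\le CJ^q\ell^{p-1}d\ell.\tag{6}$$

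*Step 2: covering.* Write $\Pi=\Pi_1$. For $\mathbf h\subset\Pi$, put $v=v(\mathbf h)$, and let $\mathcal C$ be the closed cell containing $v$ in the arrangement of $\Pi\setminus\mathbf h$. The arrangement of $\mathbf h$ alone has $3^p$ closed faces $O$, one of which is $\{v\}$. Let $b_O$ be the point of least norm in $O\cap\mathcal C$, and let $\Delta(\mathbf h,\Pi\setminus\mathbf h)$ be the convex hull of the points $b_O$.

These sets cover $\mathbb R^p$. To see this, note that any point of a polytope lies on a segment from the polytope's point of least norm to one of its facets. By induction, any point of a cell of $\Pi$ lies in the convex hull of the least-norm points of a chain of faces ending at a vertex $v(\mathbf h)$. Each face in the chain contains $v(\mathbf h)$, so it has the form $O\cap\mathcal C$.

Let $m(\Delta)$ be the $\nu$-measure of the constraints violated by some but not all points of $\Delta$. A half-space and its complement are convex, so $m(\Delta)\le\sum_O\rho(v,b_O)$. Put $\gamma=1/(2\cdot3^p)$. Lemma 2 and Jensen's inequality give, for every fixed $\mathbf h$,
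$$E\,e^{\gamma m(\Delta(\mathbf h,\Pi))}\le2^p.$$

*Step 3: summation.* Given $\Pi$, apply a union bound over the covering and use Lemma 3. Averaging over $\Pi$ with (5) yields
$$P(\sup L>y)\le Ce^{-y}\int\psi_y\,dV,\qquad \psi_y(\ell)=e^{-c\ell}+E\,e^{-\eta|X_\ell-y|},\tag{7}$$
where $X_\ell\sim N(\ell/2,\ell)$ and $\eta\in(0,1/2]$ depends only on $p$.

For (a), let $\varphi_\ell$ be the density of $X_\ell$. The resolvent of Brownian motion gives, for $\lambda>-1/8$,
$$\int_0^\infty e^{-\lambda\ell}\varphi_\ell(x)\,d\ell=\omega^{-1}e^{x/2-\omega|x|},\qquad\omega=\sqrt{2\lambda+1/4}.$$
Differentiating $p-1$ times at $\lambda=0$ gives $\int\ell^{p-1}\varphi_\ell(x)\,d\ell\le C(1+|x|)^{p-1}$. Integrating against $e^{-\eta|x-y|}dx$ shows that $\int\ell^{p-1}\psi_y(\ell)\,d\ell\le C(1+y)^{p-1}$. Now combine (6) and (7).

For (b), put $a=\eta/(1+y)$. Then
$$E\,e^{-\eta|X_\ell-y|}\le E\,e^{-a(X_\ell-y)}=e^{ay-\ell a(1-a)/2}.$$
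Hence $\psi_y(\ell)\le Ce^{-c\ell/(1+y)}$, and $\int\psi_y\,dV\le CN(1+y)^p$. ∎

**Lemma 1.** *There is a set $W$ of at most $CJ^q$ vectors, none in the span of $p-1$ of the $n_j$, with the following property. In every basis chosen from the vectors $\pm n_j$, some $w\in W$ has positive coordinates.*

**Proof.** Take $z$ outside all these spans. Let $R$ exceed the absolute values of its coordinates in all the bases. In a given basis, one of $\pm z$ has at most $q$ negative coordinates and no zero coordinate. Adding $R$ times each corresponding basis vector makes all the coordinates positive. At most $2\sum_{i\le q}\binom{2J}{i}$ vectors arise in this way. A small perturbation moves them off the spans and preserves the positive coordinates. ∎

**Lemma 2.** *Fix a point $v$ and a closed polyhedron $O\ni v$. Let $b(\Pi)$ be the point of least norm in the intersection of $O$ with the closed cell of $\Pi$ containing $v$. Then $E\,e^{\rho(v,b(\Pi))/2}\le2^p$.*

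**Proof.** By the optimality conditions and Carathéodory's theorem, $-b(\Pi)$ is a nonnegative combination of at most $p$ outward normals of active inequalities. So there is a set $\Pi^0\subset\Pi$ with at most $p$ elements such that $b(\Pi')=b(\Pi)$ whenever $\Pi^0\subset\Pi'\subset\Pi$.

Form $\Pi'$ by keeping each element of $\Pi$ independently with probability $1/2$, and let $\mathcal E$ be the event $b(\Pi')=b(\Pi)$. Given $\Pi$, this event has probability at least $2^{-p}$. On the other hand, it requires that no discarded hyperplane strictly separates $v$ from $b(\Pi')$. The discarded elements form a Poisson process of intensity $\nu/2$, independent of $\Pi'$. So given $\Pi'$, the event has probability at most $e^{-\rho(v,b(\Pi'))/2}$. Therefore
$$2^{-p}E\,e^{\rho(v,b(\Pi))/2}\le E\big[e^{\rho(v,b(\Pi'))/2}1_{\mathcal E}\big]\le1.\qquad∎$$

**Lemma 3.** *Let $\Delta$ be compact and convex, $v\in\Delta$, $\ell=\kappa(v)$ and $m=m(\Delta)$. For suitable $c$ and $\eta$ depending only on $p$,*
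$$P\big(\sup_\Delta L>y\big)\le Ce^{\gamma m}e^{-y}\psi_y(\ell).$$

**Proof.** Let $\mathcal T=\{\mu(u)-\mu(v):u\in\Delta\}$. For $w=\mu(u)-\mu(v)$, we have $2w\cdot\mu(v)=\kappa(u)-\kappa(v)-|w|^2$. Hence (3) gives
$$|w|^2\le2m,\qquad|w\cdot\mu(v)|\le3m/2.\tag{8}$$

The sets $S_u$ are positivity sets of functions in a vector space of dimension $p+1$, so their VC dimension is at most $p+1$. By Haussler (1995), such a class has $\zeta$-packing number at most $(C/\zeta)^{p+1}$ in $L^1$ of any probability measure. Apply this to the normalized restriction of $\nu$ to the constraints counted in $m$. (If $m=0$, then $\mathcal T=\{0\}$.) By (3), $\mathcal T$ is covered by $(C/\zeta)^{p+1}$ balls of radius $\sqrt{2\zeta m}$, for $0<\zeta\le1$. Dudley's entropy bound then gives $E\sup_{\mathcal T}z\cdot w\le C\sqrt m$ for a standard Gaussian vector $z$.

The inequality of Vitale (1996) states that, for a bounded set $\mathcal T'$,
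$$E\exp\sup_{w\in\mathcal T'}\big(z\cdot w-|w|^2/2\big)\le\exp E\sup_{w\in\mathcal T'}z\cdot w .$$
Put $M=\sup_{\mathcal T}(z\cdot w-|w|^2/2)\ge0$ and $a=(1+\eta)^2$. Taking $\mathcal T'=a\mathcal T$ and using (8), we obtain
$$E\,e^{aM}\le\exp\big(C\sqrt m+(a^2-a)m\big).\tag{9}$$
The same bound holds for the variable $M^\perp\ge0$ defined from the projection of $\mathcal T$ orthogonal to $\mu(v)$. Fix $\eta\le1/2$ so small that $a^2-a+3\eta\le\gamma/2$. Then $e^{3\eta m}$ times the right side of (9) is at most $Ce^{\gamma m}$.

Now change measure by writing $\varepsilon=\mu(v)+z$. Then $L(v)=X:=z\cdot\mu(v)+\ell/2$, which has the law of $X_\ell$, and $\sup_\Delta L=X+M$. Thus
$$P\big(\sup_\Delta L>y\big)=e^{-y}E\big[e^{y-X}1\{y-X<M\}\big]\le e^{-y}E\big[e^{(1+\eta)M}e^{-\eta|X-y|}\big].$$
If $\ell=0$, then (9) finishes the proof. Otherwise we split the last expectation in two.

On the event $|X-\ell/2|\le\eta\ell$, (8) gives $M\le M^\perp+3\eta m/2$. Since $M^\perp$ is independent of $X$, this part is at most $Ce^{\gamma m}E\,e^{-\eta|X-y|}$.

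The complementary event has probability at most $2e^{-\eta^2\ell/2}$. By Hölder's inequality with exponent $1+\eta$ and by (9), its part is at most $Ce^{\gamma m}e^{-c\ell}$. ∎

## Appendix B. Proofs of the Theorems

We use the following fact several times. If $P(Y>2y)\le A(1+y)^re^{-y}$ for all $y\ge0$, with $A\ge3$ and $0\le r\le p$, then
$$EY_+\le2\log A+2r\log\log A+C.\tag{10}$$
To prove it, integrate the tail, bounding it by 1 for $y\le\log A+r\log\log A$. Below, $B$ denotes standard Brownian motion. Recall that $\sup_t(B_t-t/2)$ is a standard exponential variable.

**Proof of Theorems 1 and 4.** The upper bounds follow from Proposition 1(a) and (10).

For the lower bounds, translate the ages so that $t_1=0$, and take $s^*(t)=t$. If $p$ is even, group the visits into pairs $\{1,2\},\{3,4\},\dots$, and let $\mathcal A$ consist of all unions of $q$ pairs. If $p$ is odd, use the pairs $\{2,3\},\{4,5\},\dots$ and add visit 1 to each union. There are at least $\max(q,J/4)$ pairs. So $|\mathcal A|\ge cJ^q$, and each $A\in\mathcal A$ has $p$ elements.

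For $\epsilon>0$, put
$$r_j=\epsilon(1+t_j^p),\qquad u_A(t)=\epsilon\Big(1+t^p-\prod_{i\in A}(t-t_i)\Big).$$
The polynomial $u_A$ has degree less than $p$. The product is positive at every visit outside $A$. Hence $u_A(t_j)\le r_j$, with equality exactly when $j\in A$. Choose $\epsilon$ so that all $r_j$ and $|u_A(t_j)|$ are less than a third of the smallest gap between ages.

Take biomarkers indexed by $(i,l)$, with $i\le J$ and $1\le l\le n$. Each has amplitude $\omega$, noise level 1 and slope parameter $b$, and its inflection point is $t_i+r_i+l\zeta$.

Given $A$ and integers $0\le l_j\le n$ for $j\in A$, add to $s^*+u_A$ the polynomial of degree less than $p$ that equals $(l_j+\frac12)\zeta$ at $t_j$ for each $j\in A$. If $\zeta>0$ is small enough, the following holds for all these choices. At a visit $j\in A$, the inflection points between the true score and the new score are exactly those indexed by $(j,l)$ with $l\le l_j$. At any other visit there are none. No score equals an inflection point.

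As $b\to\infty$, the value of $L$ at the new score therefore tends to
$$\sum_{j\in A}\sum_{l\le l_j}\big(\omega\varepsilon_{j,(j,l)}-\omega^2/2\big).$$
Maximize over $A$ and the $l_j$. Set $\omega^2=R/n$, and let $n\to\infty$ and then $R\to\infty$. The maxima of the $J$ random walks converge in law to independent standard exponential variables $\xi_j$. By Fatou's lemma,
$$T_p(2y)\ge P(\Xi>y),\qquad D_p(J)\ge2E\Xi,\qquad\text{where }\ \Xi=\max_{A\in\mathcal A}\sum_{j\in A}\xi_j.$$

The sum over one pair exceeds $y$ with probability $(1+y)e^{-y}$. The largest of $n\ge2$ such independent sums has mean $\log n+\log\log n+O(1)$. Splitting the pairs into $q$ nearly equal groups and taking the best pair in each gives $E\Xi\ge q(\log J+\log\log J)-C$.

For $p=2$,
$$P(\Xi>y)=1-\big(1-(1+y)e^{-y}\big)^{\lfloor J/2\rfloor}.$$
This gives the lower tail bound of Theorem 1. If this probability is at most $\delta\le1/2$, then $(1+y)e^{-y}\le6\delta/J$, which gives the lower bound on the threshold.

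For general $p$, let $y\ge2p\log(2J)$. For $A\in\mathcal A$, consider the event that $\{j:\xi_j>y/(2p)\}=A$ and $\sum_{j\in A}\xi_j>y$. These events are disjoint. By the lack of memory of the exponential law, each has probability
$$\big(1-e^{-y/(2p)}\big)^{J-p}\,e^{-y/2}\,P(\xi_1+\dots+\xi_p>y/2)\ge c\,y^{p-1}e^{-y}.$$
Summing over $\mathcal A$ completes the proof. ∎

**Proof of Theorem 2.** Here $u$ is a scalar. For $0\le u\le v$, monotonicity gives $\mu(u)\cdot\mu(v)\ge|\mu(u)|^2=\kappa(u)$. So on $u\ge0$, the process $\varepsilon\cdot\mu(u)$ has the same variances as $B_{\kappa(u)}$ and covariances at least as large. Slepian's inequality gives
$$P\big(\sup_{u\ge0}L>y\big)\le P\big(\sup_t(B_t-t/2)>y\big)=e^{-y}.$$
The same holds for $u\le0$. Hence $P(\Lambda>x)\le\min(1,2e^{-x/2})$, and the integral of this bound is $2+2\log2$.

For the lower bound, take $s^*=0$, $c_k=0$, $b_k=b^{-k}$ and $a_k/\sigma_k=2\omega/\sqrt J$. Evaluate $L$ at $u=\pm b^{l+1/2}$ and let $b\to\infty$. Then $g_{jk}(u)$ tends to $\pm\omega/\sqrt J$ for $k\le l$, and to 0 for $k>l$. So $\liminf\Lambda$ is at least a variable with the law of $\max_{l\le K}(2|B_{l\omega^2}|-l\omega^2)$.

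Set $\omega^2=R/K$, and let $K\to\infty$ and then $R\to\infty$. This law tends to that of $\sup_t(2|B_t|-t)$. By Doob (1949), the latter has tail $2\sum_{n\ge1}(-1)^{n-1}e^{-n^2x/2}$, and hence mean $\pi^2/3$. Fatou's lemma concludes the proof. ∎

**Proof of Theorem 3.** The property of sigmoids that we need is Lemma 4 below.

Let $\mu_j$ be the block of $\mu$ belonging to visit $j$. With the convention $0/0=0$, put
$$\Sigma_j=\sup_u\frac{|\mu_j(u)|^2}{|\mu(u)|^2},\qquad\Sigma=\sum_j\Sigma_j.$$
The ratio is at most $\sum_k\big(g_{jk}^2/\sum_ig_{ik}^2\big)$. By Lemma 4, each biomarker contributes at most $C\log J$ to $\Sigma$. The coordinate appended to ensure (4) contributes at most 2. Thus $\Sigma\le CK\log J$.

Let $E_\ell$ be the set of constraints whose boundary line contains a point of level at most $\ell$. If $(j,\tau,r)\in E_\ell$, then $F_{j\tau}(r)\le\ell\Sigma_j$. Hence $\nu(E_\ell)\le2\ell\Sigma$.

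A vertex of the polygon $Z_\lambda$ with level at most $\ell$ lies on two lines of $\Pi_\lambda\cap E_\ell$, and each line carries at most two vertices. By (5),
$$\lambda^2e^{-\lambda\ell}\,V([0,\ell])\le\lambda\,\nu(E_\ell).$$
Taking $\lambda=1/\ell$ gives $V([0,\ell])\le2e\Sigma\ell^2$, so $N\le4e\Sigma$. Together with Proposition 1(b), this gives $N\le C\min(J,K\log J)$. That proposition and (10) now yield
$$D_2(J,K)\le2\log\min(J,K)+6\log\log J+C.$$

For the lower bound, let $n=\min(J,K)$. Since $\Lambda\ge0$, we may assume $n\ge2$. Take $s^*(t)=t$. For each $j\le n$, use one biomarker with amplitude $\omega$, noise level 1 and inflection point $t_j+\epsilon(1+t_j^2)$. Let the amplitudes of any other biomarkers tend to 0.

For small $\epsilon$, and then small $\zeta>0$, the affine score $t+\epsilon(1+t^2-(t-t_j)^2)+\zeta$ crosses the $j$th inflection point at visit $j$ and makes no other crossing. As the slopes tend to infinity,
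$$\liminf\Lambda\ge2\omega\max_{j\le n}\varepsilon_{jj}-\omega^2.$$
With $\omega=E\max_{j\le n}\varepsilon_{jj}$, the right side has mean $\omega^2=2\log n-\log\log n+O(1)$. ∎

**Lemma 4.** *Let $G(x)=(1+e^{-x})^{-1}$. Let $x_j$ and $z_j$ be the values at $t_j$ of a fixed affine function $x$ and a variable affine function $z$. Put $g_j=G(z_j)-G(x_j)$. Then, for $J\ge2$,*
$$\sum_j\sup_z\frac{g_j^2}{\sum_ig_i^2}\le C\log J.$$

**Proof.** Since $G(-x)=1-G(x)$, it suffices to treat the visits with $x_j\le0$. Reversing time if necessary, assume that $x$ is nondecreasing. Put $w=z-x$, $\phi(w)=1-e^{-|w|}$ and $H_j=G(z_j\vee x_j)\phi(w_j)$. The identity $|g_j|=H_j\,(1-G(z_j\wedge x_j))$ gives $H_j/2\le|g_j|\le H_j$.

We claim that every nonempty set $U$ of these visits has a subset $U'$ of at most four visits such that $\max_UH\le C\max_{U'}H$ for all $z$. Let $j_1$ and $j_4$ be the first and last visits in $U$. Let $j_3$ be the first with $x_{j_3}\ge x_{j_4}-1$, and let $j_2$ be its predecessor in $U$, if there is one. These visits form $U'$.

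Suppose that $j\in U$ and $j\ge j_3$. Since $0\le(\log G)'\le1$, we have $e^{-1}\Psi(w_j)\le H_j\le\Psi(w_j)$, where $\Psi(w)=G(x_{j_4}+w_+)\phi(w)$. The function $\Psi$ decreases for $w\le0$ and increases for $w\ge0$, and $w_j$ lies between $w_{j_3}$ and $w_{j_4}$. So $H_j\le e\max(H_{j_3},H_{j_4})$.

Suppose now that $j\in U$ and $j\le j_2$. Let $i\in\{j_2,j_4\}$ maximize $|w_i|$, and put $h=x_{j_2}-x_j\ge0$. Since $x_{j_4}-x_{j_2}>1$, linear extrapolation gives $|w_j|\le(1+2h)|w_i|$. There are three cases.

1. Suppose $|w_i|\le1/4$. Then $z_j\vee x_j\le x_i+1/4-h/2$, and $\phi(w_j)\le(1+2h)\phi(w_i)$ by concavity. Since $G(x)\le e^x$ and $e^{x_i}\le2G(x_i)$, we get $H_j\le2(1+2h)e^{1/4-h/2}H_i\le CH_i$.
2. Suppose $|w_i|>1/4$ and $z_j\le z_i\vee x_i$. Then $H_j\le G(z_i\vee x_i)\le H_i/\phi(1/4)$.
3. Suppose $z_j>z_i\vee x_i$. Then $z$ and $w$ decrease with time, and $w_j>0$. So $H_j\le H_{j_1}$.

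This proves the claim. Starting from all the visits under consideration, remove $U'$ and repeat. If $j$ is removed in round $l$, then for every $z$, each of the first $l$ removed sets contains a visit $i$ with $|g_i|\ge|g_j|/C$. The term of visit $j$ is therefore at most $C/l$. Summing over the rounds proves the lemma. ∎

**Proof of Theorem 5.** For fixed $\theta'$, put $\Lambda_i(\theta')=|\varepsilon_i|^2-\inf_sQ_i(s,\theta')$. This variable has the form (2) with $g_{jk}$ monotone but not necessarily centered. By Proposition 1(b) and (10),
$$E\Lambda_i(\theta')_+\le\bar D:=2\log J+4\log\log J+C.$$
The same tail bound shows that the variance of $\Lambda_i(\theta')_+$ is bounded in terms of $J$ alone.

A sigmoid with $b_k>0$ depends continuously on its parameters in the supremum norm. So for $\zeta>0$ there is a finite set $\Theta_0\subset\Theta$ with the following property: each $\theta'\in\Theta$ has a $\theta''\in\Theta_0$ such that $|Q_i(s,\theta')^{1/2}-Q_i(s,\theta'')^{1/2}|\le\zeta$ for all $i$ and $s$. If $\Lambda_i(\theta')>0$, then $\inf_sQ_i(s,\theta')^{1/2}\le|\varepsilon_i|$. Hence, in all cases,
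$$\Lambda_i(\theta')\le\Lambda_i(\theta'')_++2\zeta|\varepsilon_i|+\zeta^2.$$
The subjects are independent, so the expected maximum over $\Theta_0$ of $I^{-1}\sum_i\Lambda_i(\theta'')_+$ is at most $\bar D+o(1)$. Let $I\to\infty$ and then $\zeta\to0$ to obtain the upper bound.

For the lower bound, $\Lambda^{(I)}\ge\sum_i\Lambda_i(\theta)$ at the true $\theta$. Give all subjects the same ages and true score, and apply Theorem 1. ∎
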